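# Posterior Concentration Rates in $\mathbb L_s$-Norms: the Price of Adaptation for Fourier and Stationary Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimation on $[0,1]$ under priors for which the law of the Fourier coefficients of the log-density is invariant under changes of signs. Assuming enough prior mass near the uniform density, we bound from below the posterior concentration rate in $\mathbb L_s$-norm over Besov balls $\mathcal B^\gamma_{p,q}$, for $2\le s\le\infty$ and $\gamma-(1/p-1/s)_+>1/2$. Randomly truncated Fourier series attain the bound adaptively, up to logarithmic terms. Its exponent is the minimax one if and only if $s\le(2\gamma+1)/(\gamma+1/p)$. For the supremum norm the bound extends to mixtures of stationary Gaussian processes, with any hyperprior. Consequently, no prior of either kind that does not depend on the sample size can adapt in supremum norm to two Hölder exponents larger than $1/2$.

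**Keywords:** Bayesian non-parametric, adaptation, lower bounds, supremum norm, Fourier basis, Gaussian processes, Besov balls

## 1 Introduction

Bayesian adaptation in the Hellinger distance is well understood. It is obtained by putting a hyperprior on a regularity, a length scale, a truncation level or a sequence of variances; see Scricciolo (2006), van der Vaart and van Zanten (2009), Rivoirard and Rousseau (2012a) and Gao and Zhou (2016). This distance says little about local features of a density. For the supremum norm, adaptive results have been obtained with priors that select individual wavelet coefficients (Hoffmann et al., 2015; Castillo and Ročková, 2021; Naulet, 2022). It is natural to ask whether such localization is needed, or whether a good hyperprior on a Fourier series or on a stationary process would do as well.

The question goes back to Rivoirard and Rousseau (2012a). They obtained the same Hellinger rates for Fourier and wavelet expansions of the log-density, and left two points open: whether the two bases differ under $\mathbb L_s$-losses, and what happens on Besov balls with $p<2$. We treat both points for the Fourier basis and $s\ge2$, for the whole family of sign-invariant priors.

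We observe $X^n=(X_1,\dots,X_n)$, independent with density $f_0$ on $[0,1]$. The Fourier basis is $\phi_0=1$ and
$$\phi_{2\nu-1}(x)=\sqrt2\sin(2\pi\nu x),\qquad \phi_{2\nu}(x)=\sqrt2\cos(2\pi\nu x),\qquad \nu\ge1 .$$
Densities are written as
$$f_u=e^{u-c(u)},\qquad u=\sum_{\lambda\ge1}\theta_\lambda\phi_\lambda,\qquad c(u)=\log\int_0^1e^{u}.$$
We denote by $\mathcal B^\gamma_{p,q}(R)$ the set of densities $f_u$ with $\|u\|_{\gamma,p,q}\le R$, the periodic Besov norm being recalled in Section 5.2. For $\gamma>1/p$, the minimax rate in $\mathbb L_s$-norm is $n^{-\rho^*}$ up to logarithmic terms (Donoho et al., 1996), where
$$\rho^*=\min\Big\{\frac{\gamma}{2\gamma+1},\ \frac{\gamma-1/p+1/s}{2\gamma-2/p+1}\Big\}.$$

Let $s\ge2$ and $\gamma-(1/p-1/s)_+>1/2$. We show that the best exponent available to sign-invariant Fourier priors with enough mass near the uniform density is
$$\rho=\min\Big\{\frac{\gamma}{2\gamma+1},\ \frac{\gamma-1/p+1/s}{2\gamma-2/p+2}\Big\}. \tag{1}$$
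It is attained by the randomly truncated series of Rivoirard and Rousseau (2012a), under mild restrictions on their parameters. On Hölder balls these series are therefore adaptive minimax, up to logarithmic terms, exactly for $s\le2+1/\gamma$. In supremum norm they give $n^{-\gamma/(2\gamma+2)}$. Under the same mass condition, no mixture of stationary Gaussian processes does better. The wavelet prior of Naulet (2022) reaches $(\log n/n)^{\gamma/(2\gamma+1)}$, so the two bases do differ, by a power of $n$.

The closest earlier lower bounds concern particular priors in Gaussian models. Arbel et al. (2013) showed that a sieve prior is suboptimal for the pointwise loss on Sobolev balls. Castillo and Ročková (2021) found the exponent $\gamma/(2\gamma+2)$ as a lower bound for a prior on complete Haar trees. Ročková and Rousseau (2024) showed that three hierarchical Gaussian priors are not spatially adaptive. The bounds of Castillo (2008), Giordano et al. (2022) and Agapiou and Wang (2024) concern Gaussian priors, and not their mixtures. For arbitrary estimators, Cai et al. (2007) exhibited a conflict between global and local risks, but it is logarithmic. As for upper bounds in the density model, the general $\mathbb L_s$-rates of Giné and Nickl (2011) lose a power of $n$ as soon as $s>2$, and the supremum norm rates of Castillo (2014) are not adaptive. To our knowledge, neither a lower bound valid for all hyperpriors in these norms nor the upper bound (1) for $p>2$ was known.

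Section 2 describes the priors and states the results, which are proved in Section 3. Section 4 discusses their scope. The Appendix contains facts on prior mass and on Besov spaces, and the proofs of three lemmas.

**Notation:** We write $\|\cdot\|_s$ for the norm of $\mathbb L_s[0,1]$, and
$$KL(f_1,f_2)=\int f_1\log(f_1/f_2),\qquad V(f_1,f_2)=\int f_1\log^2(f_1/f_2).$$
The posterior concentrates at $f_0$ at rate $\delta_n$ for a loss $d$ if $\mathbb E_{f_0}\mathbb P^\pi\{d(f,f_0)\le\delta_n|X^n\}\to1$. To treat losses on the density and on its logarithm together, we set
$$d_s(f,f_0)=\|f-f_0\|_s\wedge\|\log f-\log f_0\|_s .$$
The symbols $\lesssim$ and $\asymp$ hide constants, and $\preceq$ hides a factor $C(\log n)^C$. Finally, $\gamma'=\gamma+1/2-1/p$.

## 2 Prior models and concentration rates

The lower bounds apply to two families of priors. Unless stated otherwise, the prior $\pi$ may depend on $n$.

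**[Case (F)]** $\pi$ is the law of $f_u$, where $u\in\mathbb L_2$ and $c(u)<\infty$ almost surely, and $(\pm\theta_\lambda)_\lambda$ has the same law as $(\theta_\lambda)_\lambda$ for every choice of signs.

**[Case (G)]** $\pi$ is the law of $e^W/\int_0^1e^W$ on $[0,1]$. Given a hyperparameter with an arbitrary law, $W$ is a centered Gaussian process on $\mathbb R$ with continuous paths and stationary increments.

Case (F) contains all mixtures of priors with independent symmetric Fourier coefficients, such as sieve, block, spike-and-slab and heavy-tailed priors, and mixtures of periodic stationary Gaussian processes. Case (G) contains Matérn and squared exponential processes with random regularity, amplitude and length scale. The hyperparameter may even be the whole spectral measure.

Given a density $f_*$, let $B(f_*,r)=\{f:KL(f_*,f)\le r^2,\ V(f_*,f)\le r^2\}$. We say that **Condition (C)** holds at $f_*$ with rate $r_n$ if, for $n$ large,
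$$\pi\{B(f_*,r_n)\}\ge e^{-nr_n^2}.$$
This is the usual prior mass condition of Ghosal et al. (2000). For Hölder balls we also use the rate
$$\delta_n(K)=n^{-\frac{\gamma}{2\gamma+1}}\ \vee\ \bar K^{-\gamma}\Big(\frac{\bar K^{2\gamma+1}}n\Big)^{1/s},\qquad \bar K=K\vee n^{\frac1{2\gamma+2}} .$$

**Theorem 2.1.** *Let $2\le s\le\infty$, $1\le p\le\infty$, $\gamma-(1/p-1/s)_+>1/2$ and $R>0$. Assume that we are in case (F), or in case (G) with $s=\infty$, and that Condition (C) holds at the uniform density with rate $r_n$.*

*(i) If $nr_n^2=o\big(n^{1/(2(\gamma\vee\gamma')+1)}\big)$, set $\delta_n=n^{-\rho}$.*

*(ii) If $p=\infty$ and $nr_n^2=o\big(n^{1/(2\gamma+1)}\big)$, set $\delta_n=\delta_n(nr_n^2)$.*

*In both situations there exists $c>0$ such that*
$$\inf_{f_0\in\mathcal B^\gamma_{p,1}(R)}\mathbb E_{f_0}\mathbb P^\pi\{d_s(f,f_0)\le c\,\delta_n\,|X^n\}\longrightarrow0 .$$

There is no entropy or tail assumption, and prior mass is only required at one density. Part (ii) describes a trade-off: for $s>2+1/\gamma$, the more mass the prior puts near the uniform density, the slower its rate on the Hölder ball, until $n^{-\rho}$ is reached.

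These bounds are attained by the following priors.

**[Case (S)]** An integer $k\ge1$ is drawn from a distribution $P$ such that
$$e^{-c_1k\log(k+1)}\le P(k)\le Ce^{-c_2k},$$
conditioned on $k\ge k_0$, where $k_0\ge1$ may depend on $n$. Given $k$, the variables $\lambda^\beta\theta_\lambda$, $\lambda\le k$, are independent with density $g$, and $\theta_\lambda=0$ for $\lambda>k$. Here $\beta\ge0$, and $g$ is even, positive and locally Lipschitz.

For $k_0=1$ and $\beta>1/2$ this covers the prior (PH) of Rivoirard and Rousseau (2012a), with Poisson or geometric $P$ and Gaussian or Laplace $g$. Case (S) is contained in case (F). By considering a cube of side $n^{-3}$ around $0$ in dimension $k_0\le\sqrt n$, one sees that it satisfies Condition (C) at the uniform density with $nr_n^2=Ck_0\log n$.

**Theorem 2.2.** *Consider case (S). Let $2\le s\le\infty$, $1\le p\le\infty$, $R>0$, and assume $\gamma\wedge\gamma'>\beta\vee1/2$.*

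*(i) If $k_0=1$, set $\delta_n=n^{-\rho}$.*

*(ii) If $p=\infty$ and $k_0\le n^{1/(2\gamma+1)}$, set $\delta_n=\delta_n(k_0)$.*

*In both situations there exists $C>0$ such that*
$$\sup_{f_0\in\mathcal B^\gamma_{p,\infty}(R)}\mathbb E_{f_0}\mathbb P^\pi\big\{\|f-f_0\|_s+\|\log f-\log f_0\|_s>(\log n)^C\delta_n\,\big|X^n\big\}\longrightarrow0 .$$

With $k_0=1$ and $\beta\le1/2$, a single prior thus attains the bound of Theorem 2.1(i) for all $(\gamma,p,s)$ in its range, up to logarithmic terms. Comparing the two terms of (1) gives
$$\rho=\rho^*\iff s\le\frac{2\gamma+1}{\gamma+1/p}.$$
The threshold is $2+1/\gamma$ for Hölder balls and $2$ for Sobolev balls. For $p<2$ it is smaller than $2$, so every $s\ge2$ incurs a polynomial loss.

The exponent can be understood as follows. A narrow bump has its energy spread over about $K$ frequencies of order $K$. Changing their signs at random destroys the bump and leaves its prior weight unchanged. The posterior therefore reproduces the bump only if it activates all these frequencies, which requires an energy of order $K/n$. A wavelet prior can pay for one coefficient only, at the price $\log n/n$.

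When the prior does not depend on $n$, Condition (C) is a consequence of posterior concentration, and we obtain an impossibility result.

**Corollary 2.1.** *Let $\pi$ not depend on $n$. Let $1/2<\gamma<\gamma_1$, $\gamma_2=\gamma_1\wedge(\gamma+1/2)$ and $r_n=n^{-\gamma_1/(2\gamma_1+1)}$.*

*(a) Consider case (F) or (G). Assume that, at every density whose logarithm is a trigonometric polynomial, the posterior concentrates in supremum norm at rate $O(r_n)$, or only that Condition (C) holds with rate $O(r_n)$. If $\delta_n=o(n^{-\gamma/(2\gamma_2+1)})$, then*
$$\liminf_{n\to\infty}\mathbb E_{f_0}\mathbb P^\pi\{\|f-f_0\|_\infty\le\delta_n|X^n\}=0$$
*for all $f_0$ in a subset of $\mathcal B^\gamma_{\infty,\infty}(R)$ that is residual for the uniform topology.*

*(b) Consider case (F) with $2+1/\gamma<s\le\infty$, or case (G) with $s=\infty$. Assume that, at the uniform density, the posterior concentrates at rate $O(r_n)$ in supremum norm or, in case (F), for the loss $\|\log f\|_2$. Then the conclusion of Theorem 2.1 holds with $p=\infty$ and $\delta_n=n^{-\gamma/(2\gamma+1)+a}$, where*
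$$a=\Big(\gamma-\frac{2\gamma+1}s\Big)\Big(\frac1{2\gamma+1}-\frac1{2\gamma_2+1}\Big)>0 .$$

Logarithmic factors in $r_n$ can be absorbed by decreasing $\gamma_1$. Hence no fixed prior in case (F) or (G) has near-minimax supremum norm rates for two Hölder exponents larger than $1/2$. This holds whether the rates are required uniformly on balls or separately at each density of the two Hölder spaces.

For example, by Theorem 3.1 of van der Vaart and van Zanten (2009), their randomly rescaled squared exponential process satisfies Condition (C) at all smooth positive densities, for every $\gamma_1$. At a generic Lipschitz-type density ($\gamma=1$), it fails to concentrate in supremum norm at any given rate $o(n^{-1/4})$. Its Hellinger rate is $n^{-1/3}$ up to logarithmic terms.

## 3 Proofs of the main results

### 3.1 Proof of Theorem 2.1

As in Castillo (2008), we compare the prior mass of a ball around the true density with the denominator of the posterior. Here the comparison only succeeds on part of the ball, and the rest is removed by a test.

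**The alternatives.** Fix $\kappa>0$ and an even integer $l\ge1/\kappa$. Let $H$ be the product of the first $l$ Rademacher functions on $[0,1]$. Then $|H|=1$ and $H(1-x)=H(x)$ almost everywhere, and $H$ is orthogonal to polynomials of degree less than $l$. Let $b$ be a $C^\infty$ function supported in $(0,1)$ with $\int b=0$ and $\int bH=1$. Let $(\varepsilon_i)_{i\ge0}$ be the Rudin–Shapiro signs, which satisfy (Rudin, 1959)
$$\sup_{|z|=1}\Big|\sum_{i<m}\varepsilon_iz^i\Big|\le5\sqrt m,\qquad m\ge1. \tag{2}$$
For $K$ a multiple of $4$, an integer $1\le m\le K/4$ and $A>0$, set $\omega=m/K$ and
$$v(x)=A\sum_{i<m}\varepsilon_i\,b(Kx-K/2-i).$$
The terms have disjoint supports, so $\|v^{(j)}\|_t=\|b^{(j)}\|_tK^jA\omega^{1/t}$ for all $j\ge0$ and $1\le t\le\infty$. Hence
$$\|v\|_{\gamma,p,1}\lesssim K^\gamma A\omega^{1/p}. \tag{3}$$

**Proposition 3.1.** *Let $\log f_*$ be a trigonometric polynomial. Assume either that $s=\infty$ and we are in case (F) or (G), or that $2\le s<\infty$, $f_*=1$ and we are in case (F). There exist $\eta,c>0$ with the following property. Let $K\ge n^\kappa$ and $m$ depend on $n$, define $A$ by $nA^2\omega=\eta^3K$, and set $D=A\omega^{1/s}$. Suppose that $D\sqrt K\to0$ and that Condition (C) holds at $f_*$ with $nr_n^2\le\eta^3K$. Then the densities $f_n\propto f_*e^v$ satisfy*
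$$\mathbb E_{f_n}\mathbb P^\pi\{d_s(f,f_n)\le cD\,|X^n\}\to0 .$$

For $0\le j<K$, let $I_j=[j/K,(j+1)/K)$ and $H_j(x)=H(Kx-j)\mathbb 1_{I_j}(x)$. For a function $\psi$, define
$$a_j(\psi)=K\int\psi H_j,\qquad \Lambda(\psi)=\frac1m\sum_{i<m}\varepsilon_i\,a_{K/2+i}(\psi),\qquad Q(\psi)^2=\frac1K\sum_{j<K}a_j(\psi)^2 .$$
These functionals ignore constants, $\Lambda(v)=A$, and $|a_j(\psi)|\lesssim K^{-l}$ for a fixed smooth $\psi$. By Hölder's inequality, for $1\le t\le\infty$,
$$|\Lambda(\psi)|\le\omega^{-1/t}\|\psi\|_t,\qquad Q(\psi)\le K^{(1/t-1/2)_+}\|\psi\|_t . \tag{4}$$

We use three lemmas, proved in Section 5.3. The first expresses that the prior cannot localize its energy.

**Lemma 3.1.** *In cases (F) and (G), for all $x,y>0$,*
$$\pi\{\Lambda(\log f)\ge x,\ Q(\log f)\le y\}\le\exp\Big(-\frac{mx^2}{200y^2}\Big).$$

**Lemma 3.2.** *Let $M\ge1$, $0<\eta\le1$ and $K\le n$. There is a test $\Psi$ such that, for every density $f$ with $\max_jK\int_{I_j}f\le M$,*
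$$\mathbb E_f\Psi\le\frac{C_M}{\eta^2K}\quad\text{if }nQ(f)^2\le\eta K/8,\qquad\qquad \mathbb E_f(1-\Psi)\le6\sqrt n\,e^{-c_M\eta^2K}\quad\text{if }nQ(f)^2\ge\eta K .$$

**Lemma 3.3.** *Consider case (F), with $2\le s<\infty$, $K\ge n^\kappa$ and $n^{-1/2}\le D=o(K^{-1/2})$. There is a set $\mathcal E$ with $\pi(\mathcal E^c)\le2e^{-K}$ such that, for $n$ large, every $f\in\mathcal E$ with $d_s(f,1)\le D$ satisfies*
$$\|f-1\|_s+\|\log f\|_s\lesssim D,\qquad \|f-1-\log f\|_{s/2}\lesssim D^2 .$$

*Proof of Proposition 3.1.* The constants below do not depend on $\eta\in(0,1]$, which is fixed at the end. Set $E=A^2\omega=\eta^3K/n$ and $t_n^2=\eta K/n$. Since $1/K\le\omega\le1$, we have $A\le D\sqrt K\to0$ and $D^2\ge E$. In particular $K^2/n\to0$. Moreover,
$$D/t_n=\eta\,\omega^{1/s-1/2}\le K^{1/2-1/s},\qquad K^{-l}\le1/n=o(\sqrt E). \tag{5}$$
The function $w_n=\log(f_n/f_*)$ equals $v$ minus a constant of order at most $A\omega$. Thus $\Lambda(w_n)=A$ and
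$$\|w_n\|_t+\|f_n-f_*\|_t\lesssim A\omega^{1/t},\qquad 1\le t\le\infty .$$

**The denominator.** If $f\in B(f_*,r_n)$, then $\|\log(f_*/f)\|_2\lesssim r_n\le\sqrt E$. Hence $V(f_n,f)\lesssim E$ and
$$KL(f_n,f)=KL(f_n,f_*)+KL(f_*,f)+\int(f_n-f_*)\log(f_*/f)\lesssim E .$$
By Condition (C) and Lemma 5.1, with $\mathbb P_{f_n}$-probability tending to one,
$$\int\prod_{i\le n}\frac f{f_n}(X_i)\,d\pi(f)\ge e^{-C_1\eta^3K}. \tag{6}$$

**Linearization.** Let $c=(\min f_*)/4$ and $\mathcal A=\{f\in\mathcal E:d_s(f,f_n)\le cD\}$. Here $\mathcal E$ is given by Lemma 3.3 if $s<\infty$, and is the whole space if $s=\infty$. For $f\in\mathcal A$, write $w=\log(f/f_*)$ and $z=e^w-1-w$. Since $d_s(f,f_*)\lesssim D$,
$$\|f-f_*\|_s+\|w\|_s\lesssim D,\qquad\|z\|_{s/2}\lesssim D^2 .$$
This follows from Lemma 3.3 if $s<\infty$, and from Taylor's formula if $s=\infty$. The same bound holds for $z_n=e^{w_n}-1-w_n$.

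If $\|w-w_n\|_s\le cD$, then $|\Lambda(w)-A|\le A/4$ by (4). If instead $\|f-f_n\|_s\le cD$, the identity $w-w_n=(f-f_n)/f_*-z+z_n$ gives $|\Lambda(w)-A|\le A/4+CA^2$. Since $\Lambda(\log f_*)=o(A)$, for $n$ large we have
$$\Lambda(\log f)\ge A/2\quad\text{on }\mathcal A. \tag{7}$$

Next, $f=f_*+f_*w+f_*z$, and $f_*$ oscillates by $O(1/K)$ on each $I_j$. Therefore
$$(\min f_*)\,Q(w)\le Q(f)+Q(f_*)+C\|w\|_2/K+CK^{(2/s-1/2)_+}D^2 .$$
By (5), $Q(f_*)$, $Q(\log f_*)$ and $D/K$ are $o(t_n)$. The last term is $O(D\sqrt K\,t_n)=o(t_n)$, because $(2/s-1/2)_++1/2-1/s\le1/2$. Thus, for $n$ large,
$$f\in\mathcal A\ \text{ and }\ Q(f)\le t_n\quad\Longrightarrow\quad Q(\log f)\le C_2t_n. \tag{8}$$

**The numerator.** By (7), (8), Lemma 3.1 and the identity $mA^2=KE$,
$$\pi\{f\in\mathcal A:Q(f)\le t_n\}\le\exp\Big(-\frac{KE}{800C_2^2t_n^2}\Big)=e^{-c_3\eta^2K}.$$
For $f\in\mathcal A$, and also for $f=f_n$,
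$$K\int_{I_j}f\le\|f_*\|_\infty+\sqrt K\|f-f_*\|_2\le\|f_*\|_\infty+1=:M .$$
Also $nQ(f_n)^2\lesssim\eta^3K$, so the test of Lemma 3.2 satisfies $\mathbb E_{f_n}\Psi\to0$ if $\eta$ is small. By (6) and Fubini's theorem,
$$\mathbb E_{f_n}\mathbb P^\pi\{d_s(f,f_n)\le cD|X^n\}\le o(1)+e^{C_1\eta^3K}\Big(2e^{-K}+e^{-c_3\eta^2K}+6\sqrt n\,e^{-c_M\eta^2K}\Big).$$
For $\eta$ small enough, the right-hand side tends to zero. ∎

**Choice of the parameters.** We apply Proposition 3.1 with $f_*=1$, $\kappa$ small, and three choices of $(K,m)$. In each of them, (3) ensures that $f_n\in\mathcal B^\gamma_{p,1}(R)$ when the constant $t>0$ is small.

1. Take $K\sim t\,n^{1/(2\gamma+1)}$ and $m=K/4$. Then $K^\gamma A\lesssim t^{\gamma+1/2}$ and $D\asymp K^{-\gamma}\asymp n^{-\gamma/(2\gamma+1)}$.

2. Take $K\sim t\,n^{1/(2\gamma'+1)}$ and $m=1$. Then $A=\eta^{3/2}K/\sqrt n$, so $K^\gamma A\omega^{1/p}\lesssim t^{\gamma'+1/2}$ and $D\asymp K^{-(\gamma-1/p+1/s)}$.

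3. In situation (ii), take $K\sim M'\,(nr_n^2\vee n^{1/(2\gamma+2)})$ and $m=\lceil\eta^3K^{2\gamma+2}/(t^2n)\rceil$. For $M'$ large, $nr_n^2\le\eta^3K$ and the number being rounded exceeds $1$. Moreover $m/K\to0$. Then $t/\sqrt2\le K^\gamma A\le t$ and $D\asymp K^{-\gamma}(K^{2\gamma+1}/n)^{1/s}$.

The assumption on $\gamma$ gives $D\sqrt K\to0$ in all three cases. In situation (i) we have $nr_n^2=o(K)$ for choices 1 and 2, which give the two terms of (1). In situation (ii), choices 1 and 3 give the two terms of $\delta_n(nr_n^2)$. ∎

### 3.2 Proof of Corollary 2.1

By Lemma 5.2, Condition (C) holds with rate $O(r_n)$ at the densities considered, and $nr_n^2\vee n^{1/(2\gamma+2)}=n^{1/(2\gamma_2+1)}$. Part (b) then follows from Theorem 2.1(ii).

For part (a), let $\mathcal U$ be the set of centered $u$ with $\|u\|_{\gamma,\infty,\infty}\le R$. It is complete for the uniform norm. Define
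$$\mathcal U_N=\big\{u\in\mathcal U:\ \mathbb E_{f_u}\mathbb P^\pi\{\|f-f_u\|_\infty\le\delta_n|X^n\}\ge1/N\ \text{ for all }n\ge N\big\}.$$
For fixed $n$ the expectation is upper semicontinuous in $u$, so $\mathcal U_N$ is closed.

Suppose that $\mathcal U_N$ has an interior point in $\mathcal U$. Taking a Fejér mean and shrinking it slightly, we find an interior point $u_*$ that is a trigonometric polynomial with $\|u_*\|_{\gamma,\infty,\infty}<R$. Apply Proposition 3.1 with $f_*=f_{u_*}$, $s=\infty$ and choice 3 above, where $t$ is so small that $u_*+v\in\mathcal U$. Since $\|v\|_\infty\to0$, we have $u_*+v\in\mathcal U_N$ for $n$ large. Since $D\asymp n^{-\gamma/(2\gamma_2+1)}$, we also have $\delta_n\le cD$ for $n$ large. This contradicts the proposition.

Each $\mathcal U_N$ is therefore nowhere dense, and the stated limit inferior vanishes outside their union. ∎

### 3.3 Proof of Theorem 2.2

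If $p<2$, then $\mathcal B^\gamma_{p,\infty}(R)\subset\mathcal B^{\gamma'}_{2,\infty}(CR)$, and $\rho$ is the same for the two balls. So we assume $p\ge2$ and $\gamma>\beta\vee1/2$. All bounds are uniform in $f_0=f_{u_0}$. We use the facts listed in Section 5.2; in particular, $f_0$ is bounded above and below and is $\alpha$-Hölder for some $\alpha>0$.

Let $T_K$ be the span of $\phi_1,\dots,\phi_K$. Let $S_K$ be the orthogonal projection onto the span of $\phi_0,\dots,\phi_K$, with kernel $\mathcal D_K$. Set
$$L=\log n,\qquad N_0=\lceil n^{1/(2\gamma+1)}\rceil,\qquad N=\lceil N_0L^2\rceil,\qquad \zeta_n=\sqrt{NL/n},$$
so that $N_0^{-\gamma}\lesssim\zeta_n\preceq N^{-\gamma}$. Let $\mathcal N(t)=\{u\in T_N:\|u-S_Nu_0\|_2\le t\zeta_n\}$. Because $\gamma>\beta\vee1/2$, there is $a>0$ such that every $u\in\mathcal N(L)$ satisfies
$$\|u-u_0\|_\infty\lesssim n^{-a},\qquad\max_{\lambda\le N}\lambda^\beta|\theta_\lambda|\lesssim1. \tag{9}$$

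The log-likelihood $\ell_n(u)=\sum_iu(X_i)-nc(u)$ is concave. With $\mathbb P_n$ the empirical measure, let $G_K(u)=S_K(\mathbb P_n-f_u)\in T_K$. For $\|u\|_\infty\lesssim1$ and $v\in T_K$ with $\|v\|_\infty\le1$, Taylor's formula gives
$$c\,n\|v\|_2^2\le n\langle G_K(u),v\rangle-\ell_n(u+v)+\ell_n(u)\le Cn\|v\|_2^2. \tag{10}$$

Let $\pi_k$ be the prior given $k$. The normalizing constant of the posterior is $\mathcal M_n=\sum_{k\ge k_0}P(k)\int e^{\ell_n}d\pi_k$. On a cube of side $n^{-3}$, $\ell_n$ varies by at most $1$. Hence, by (9) and the positivity of $g$,
$$\mathcal M_n\ge e^{\ell_n(u)-CKL}\qquad\text{for }k_0\le K\le N,\quad u\in T_K\cap\mathcal N(L). \tag{11}$$

We work on the event where
$$\|S_K(\mathbb P_n-f_0)\|_\infty\le C\sqrt{KL/n}\ \text{ for all }K\le N,\qquad\ell_n(S_{N_0}u_0)\ge\ell_n(u_0)-N_0L. \tag{12}$$
Its probability tends to one. For the first bound, apply Bernstein's inequality on a grid of $8K$ points. For the second, apply Chebyshev's inequality, as $\ell_n(u_0)-\ell_n(S_{N_0}u_0)$ has mean and variance $O(N_0)$.

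**Concentration in $\mathbb L_2$.** By (11) and (12), $\mathcal M_n\ge e^{\ell_n(u_0)-CN_0L}$. Since $\sum_{k>N}P(k)\lesssim e^{-c_2N_0L^2}$, Fubini's theorem shows that the expected posterior mass of $\{k>N\}$ tends to zero.

Next, $\|G_N(S_Nu_0)\|_2\lesssim\zeta_n$. For $M$ large, (10) gives
$$\ell_n(u)-\ell_n(S_Nu_0)\le-cM^2NL/2$$
on the boundary of $\mathcal N(M)$. By concavity this also holds on $T_N\setminus\mathcal N(M)$. By (11) with $K=N$, the posterior mass of $\{k\le N,\ u\in\mathcal N(M)\}$ tends to one. We restrict attention to this set.

**The score above level $k$.** Let $k\le K\le N$ and $G=G_K(u)$. Then $\|G\|_2\lesssim\zeta_n$ and $\|G\|_\infty\le1$. For a small constant $t$ we have $u+tG\in T_K\cap\mathcal N(L)$, and (10) gives $\ell_n(u+tG)\ge\ell_n(u)+c'n\|G\|_2^2$. By (11),
$$e^{\ell_n(u)}/\mathcal M_n\le\exp\big(CKL-c'n\|G\|_2^2\big).$$
Integrating against the prior, the set $\{k\le K,\ \|G_K(u)\|_2^2\ge M'KL/n\}$ has posterior mass at most $n^{-2}$ for $M'$ large. We take the union over $K\le N$.

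**The score at level $k$.** We use a change of variables, as in Rivoirard and Rousseau (2012b) and Castillo (2014). Fix $k\le N$, a point $x$ and a sign, and let
$$v=\pm\sqrt{L/(nk)}\ \sum_{\lambda=1}^k\phi_\lambda(x)\phi_\lambda .$$
If $\pm G_k(u)(x)\ge M'\sqrt{kL/n}$, then (10) gives $\ell_n(u+v)\ge\ell_n(u)+(M'-C)L$. By (9), and since $\log g$ is locally Lipschitz, the logarithm of the density of $\pi_k$ changes by $O(k^{\beta+1/2}\sqrt{L/n})=o(1)$ under this translation. These $u$ therefore have posterior mass at most $2n^{C-M'}$. We take $M'$ large and the union over $k$, the two signs and a grid of $8k$ points $x$.

Write $h=f_u-f_0$ and $w=\log(f_u/f_0)$. Combining the three steps with (12), we have, with posterior mass tending to one, $k_0\le k\le N$ and
$$\|w\|_2+\|h\|_2\lesssim\zeta_n,\qquad\|w\|_\infty\lesssim n^{-a},\qquad\|S_kh\|_\infty\lesssim\sqrt{kL/n}, \tag{13}$$
$$\|S_Kh\|_2\lesssim\sqrt{KL/n}\quad\text{for all }K\ge k. \tag{14}$$
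For $K>N$, (14) follows from (13). The rest of the proof is deterministic.

**Smoothness of posterior draws.** Let $y=u_0-S_ku_0$ and $z=w+y$, so that $S_kz=z$ and $\|y\|_p\preceq k^{-\gamma}$. We have $h=f_0(z-y+\tilde w)$ with $|\tilde w|\lesssim w^2$. Therefore
$$f_0z=S_kh+S_k(f_0y)-S_k(f_0\tilde w)+\int\big(f_0(\cdot)-f_0(x)\big)\mathcal D_k(\cdot,x)z(x)\,dx .$$
The kernel of the last term is bounded by $C|\cdot-x|^{\alpha-1}$. Splitting the integral at distance $t$, its $\mathbb L_p$-norm is at most $Ct^\alpha\|z\|_p+Ct^{-1}\|z\|_1$. Taking for $t$ a small constant, we obtain
$$\|z\|_p\lesssim\|S_kh\|_\infty+L\|y\|_p+L\|w\|_\infty\|w\|_p+\|z\|_2 .$$
The third term can be absorbed, since $L\|w\|_\infty\to0$. As $\zeta_n\preceq k^{-\gamma}$, this gives $\|w\|_p\preceq k^{-\gamma}$.

The dyadic blocks $\Delta_ju$ vanish when $2^{j-1}\ge k$. The others satisfy $\|\Delta_ju\|_p\lesssim\|\Delta_ju_0\|_p+\|w\|_p\preceq2^{-j\gamma}$. Thus $\|u\|_{\gamma,p,\infty}\preceq1$. The composition inequality (19), applied to $u$ and $u_0$, gives
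$$\|\Delta_jh\|_p\preceq2^{-j\gamma},\qquad j\ge0. \tag{15}$$

**Interpolation.** The blocks of $h$ with $2^j\le k/4$ only involve $S_kh$. By (13), their sum has supremum norm $\lesssim\zeta_n\preceq n^{-\gamma/(2\gamma+1)}$. For the other blocks, write $K=2^j>k_0/4$. Then (14), (15) and (17) give
$$\|\Delta_jh\|_2\preceq(K/n)^{1/2},\qquad\|\Delta_jh\|_s\preceq K^{1-1/s}n^{-1/2}\wedge K^{-\gamma+(1/p-1/s)_+}. \tag{16}$$
Let $K_1=n^{1/(2\gamma'+1)}\le K_2=n^{1/(2\gamma+1)}$. By (16), the blocks with $K\le K_1$ contribute $\preceq K_1^{-(\gamma-1/p+1/s)}$. If $s\ge p$, so do the blocks with $K>K_1$.

If $s<p$, the blocks with $K>K_2$ contribute $\preceq K_2^{-\gamma}$. For $K_1\le K\le K_2$, write $1/s=(1-t)/2+t/p$. Hölder's inequality gives
$$\|\Delta_jh\|_s\preceq(K/n)^{(1-t)/2}K^{-\gamma t}.$$
This is a power of $K$, equal to $K_1^{-(\gamma-1/p+1/s)}$ at $K_1$ and to $K_2^{-\gamma}$ at $K_2$. There are $O(L)$ such blocks, so $\|h\|_s\preceq n^{-\rho}$.

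If $p=\infty$, the last display reads $K^{-\gamma}(K^{2\gamma+1}/n)^{1/s}$, and it also holds for $s=\infty$ by (15). Since only the blocks with $K>k_0/4$ occur, the same summation gives $\|h\|_s\preceq\delta_n(k_0)$. Finally, $|w|\asymp|h|$ by (13). ∎

## 4 Conclusions

For $s\ge2$ and $\gamma-(1/p-1/s)_+>1/2$, the exponent (1) is the best that a sign-invariant Fourier prior can achieve once it puts enough mass near the uniform density. A random truncation already achieves it. More elaborate hyperpriors, heavy tails or sparsity in the Fourier domain can only improve logarithmic factors. In supremum norm the same limitation applies to all mixtures of stationary Gaussian processes. To avoid it while keeping Condition (C), a prior must violate Lemma 3.1, that is, it must give appreciable probability to functions whose energy at a given scale is concentrated in space.

Several cases are not covered. The lower bounds do not apply to priors that depend on $n$ and violate Condition (C), nor to empirical Bayes procedures. In case (G) they are proved for the supremum norm only. The restriction on $\gamma$ is used to linearize the exponential, and we do not know whether it can be removed. We have not treated $s<2$ or higher dimensions, and we have not tried to optimize the logarithmic factor in Theorem 2.2.

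## 5 Appendix

### 5.1 Two results on prior mass

The first is Lemma 8.1 of Ghosal et al. (2000).

**Lemma 5.1.** *For every prior $\pi$, density $f_0$ and $r>0$, with $\mathbb P_{f_0}$-probability at least $1-1/(nr^2)$,*
$$\int\prod_{i\le n}\frac f{f_0}(X_i)\,d\pi(f)\ge\pi\{B(f_0,r)\}\,e^{-2nr^2}.$$

**Lemma 5.2.** *Let $\pi$ not depend on $n$, and let $r_n=Mn^{-a}$ with $0<a<1/2$. Assume that the posterior concentrates at $f_*$ at rate $r_n$, either in supremum norm with $\log f_*$ bounded, or for the loss $\|\log f\|_2$ with $f_*=1$ in case (F). Then Condition (C) holds at $f_*$ with rate $Cr_n$.*

*Proof.* In the first case let $U_n=\{\|f-f_*\|_\infty\le r_n\}$. Then $U_n\subset B(f_*,Cr_n)$ for $n$ large.

In the second case let $U_n=\{f_u:\|u\|_2\le r_n\}$, which contains $\{\|\log f\|_2\le r_n\}$. Given $(|\theta_\lambda|)_\lambda$, the signs are independent and symmetric, so $\mathbb Ee^{c(u)}\le e^{\|u\|_2^2}$. As $c(u)\ge0$, on $U_n$ we have $c(u)\le4r_n^2$ with conditional probability at least $1/2$. Moreover $KL(1,f_u)=c(u)$ and $V(1,f_u)=\|u\|_2^2+c(u)^2$.

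In both cases, therefore, $\pi\{B(f_*,Cr_n)\}\ge\pi(U_n)/2>0$ for $n$ large. For a sample of size $2n$, with $n$ large, the following three events have a nonempty intersection:

- the posterior mass of $U_{2n}$ is at least $1/2$;
- the integral of the likelihood ratio over $U_{2n}$ is at most $4\pi(U_{2n})$, by Markov's inequality;
- its integral over the whole space is at least $\frac12\pi(U_n)e^{-C'nr_n^2}$, by Lemma 5.1.

Hence $\pi(U_{2n})\ge\pi(U_n)e^{-C'nr_n^2}/16$. Since $nr_n^2$ is a positive power of $n$, iterating along powers of two gives $\pi(U_n)\ge e^{-C''nr_n^2}$ along that sequence. Other values of $n$ follow by monotonicity. ∎

### 5.2 Function approximation spaces

Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\Gamma_j$ be the Fourier multiplier $\chi(\nu/2^j)$, and set $\Delta_0=\Gamma_0$ and $\Delta_j=\Gamma_j-\Gamma_{j-1}$. These operators are bounded on every $\mathbb L_p$, uniformly in $j$. The periodic Besov norm is
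$$\|u\|_{\gamma,p,q}=\big\|(2^{j\gamma}\|\Delta_ju\|_p)_{j\ge0}\big\|_{\ell_q}.$$
Bernstein's and Nikolskii's inequalities give, for $j,i\ge1$,
$$\|\Delta_ju\|_p\lesssim2^{-ji}\|u^{(i)}\|_p,\qquad\|\Delta_ju\|_s\lesssim2^{j(1/p-1/s)_+}\|\Delta_ju\|_p, \tag{17}$$
and the second bound also holds for $j=0$. They also show that the supremum norm of an element of $T_K$ is at most twice its maximum on a regular grid of $8K$ points.

With $|x-y|$ the distance on the circle, $|\mathcal D_K(x,y)|\lesssim K\wedge|x-y|^{-1}$. So $S_K$ has norm $O(\log(K+1))$ on every $\mathbb L_p$. If $p\ge2$, $\gamma>1/2$ and $\|u\|_{\gamma,p,\infty}\le R$, summing over dyadic blocks gives $|\theta_\lambda|\lesssim\lambda^{-\gamma}$ and
$$\|u-S_Ku\|_2\lesssim K^{-\gamma},\qquad\|u-S_Ku\|_\infty\lesssim K^{1/2-\gamma},\qquad\|u-S_Ku\|_p\lesssim K^{-\gamma}\log(K+1). \tag{18}$$
It also shows that $u$ is $\alpha$-Hölder for $\alpha<(\gamma-1/2)\wedge1$.

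Finally, for $\gamma>0$, $1\le p\le\infty$ and $\|u\|_\infty\le M$,
$$\|e^u-1\|_{\gamma,p,\infty}\le C(\gamma,M)\,\|u\|_{\gamma,p,\infty}. \tag{19}$$
This is Theorem 2.87 of Bahouri et al. (2011), whose proof applies unchanged to periodic functions.

### 5.3 Proofs of Lemmas 3.1, 3.2 and 3.3

*Proof of Lemma 3.1, case (F).* Let $x_j=(j+1/2)/K$. Since $H$ is symmetric, the vector $(a_j(\phi_\lambda))_j$ is a multiple of $(\phi_\lambda(x_j))_j$. The latter is a multiple of one of the vectors $(\cos2\pi\nu x_j)_j$ or $(\sin2\pi\nu x_j)_j$, with $0\le\nu\le K/2$.

After normalization, the nonzero vectors of this list form a basis $(e_\xi)$ of $\mathbb R^K$ that is orthonormal for the scalar product $K^{-1}\sum_j$. Write $(a_j(\log f))_j=\sum_\xi\alpha_\xi e_\xi$. The $\alpha_\xi$ are linear functions of disjoint groups of coefficients $\theta_\lambda$, so their joint law is invariant under changes of signs. We have
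$$Q(\log f)^2=\sum_\xi\alpha_\xi^2,\qquad\Lambda(\log f)=\sum_\xi\alpha_\xi\cdot\frac1m\sum_{i<m}\varepsilon_ie_\xi(K/2+i).$$
By (2), the coefficient of each $\alpha_\xi$ is at most $5\sqrt{2/m}$ in absolute value. Hoeffding's inequality, conditionally on $(|\alpha_\xi|)_\xi$, gives the bound $\exp(-mx^2/(100y^2))$.

*Case (G).* We condition on the hyperparameter. Since $\int H=0$, the variables $Y_j=a_j(W)=a_j(\log f)$ form a centered stationary Gaussian sequence. Let $T=\sum_{i<m}\varepsilon_iY_{K/2+i}$ and $J=\{0,\dots,K-1\}$.

Fix $a>0$. For $J'\subset J$, let $\mathbb E_{J'}$ denote expectation under the law of $Y$ tilted by $\exp(-\frac a2\sum_{j\in J'}Y_j^2)$. This law is centered Gaussian, and its normalizing constant is
$$z(J')=\det(I+a\Sigma_{J'})^{-1/2},$$
where $\Sigma_{J'}$ is the covariance matrix of $(Y_j)_{j\in J'}$. Both $z(J')$ and the tilted covariance decrease when $J'$ increases.

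Let $J_0=\{0,\dots,K/2-1\}$ and $T_r=\sum_{i<m}\varepsilon_iY_{r+i}$ for $0\le r\le K/2-m$. The block $J_0+K/2-r$ lies in $J$ and contains the indices of $T$. By monotonicity and stationarity, $\mathbb E_JT^2\le\mathbb E_{J_0}T_r^2$ for each $r$. There are at least $K/4$ values of $r$. By (2) and Parseval's identity, $\sum_rT_r^2\le25m\sum_{j\in J_0}Y_j^2$. Averaging over $r$ and using $t/(1+t)\le\log(1+t)$, we get
$$\mathbb E_JT^2\le\frac{100m}K\operatorname{tr}\big(\Sigma_{J_0}(I+a\Sigma_{J_0})^{-1}\big)\le\frac{200m}{aK}\log\frac1{z(J_0)}\le\frac{200m}{aK}\log\frac1{z(J)} .$$
For $\tau^2=aK/(100m)$, it follows that
$$\mathbb E\exp\Big(\tau T-\frac a2\sum_{j\in J}Y_j^2\Big)=z(J)\exp\big(\tau^2\,\mathbb E_JT^2/2\big)\le1 .$$
The probability that $T\ge mx$ and $\sum_{j\in J}Y_j^2\le Ky^2$ is thus at most $\exp(aKy^2/2-\tau mx)$. The choice $\sqrt{aK}=x\sqrt m/(10y^2)$ gives the stated bound. It does not depend on the hyperparameter, so it survives integration. ∎

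*Proof of Lemma 3.2.* We use a chi-square test (see Ingster and Suslina, 2003). Let $\sigma^2=n/K\ge1$ and $Z_j=\sigma^{-1}\sum_iH_j(X_i)$, and set
$$\Psi=\mathbb 1\{\|Z\|^2>K+\eta K/4\}.$$
Write $\mu_j=\mathbb E_fZ_j=\sigma a_j(f)$ and $\nu_j=K\int_{I_j}f\le M$. Then $\|\mu\|^2=nQ(f)^2$, $\sum_j\nu_j=K$ and $|\mu_j|\le M\sigma$.

Since $\sum_jH_j^2=1$,
$$\|Z\|^2-K=\sigma^{-2}\sum_{i\ne i'}\sum_jH_j(X_i)H_j(X_{i'}).$$
This $U$-statistic has mean at most $\|\mu\|^2$ and variance at most $2MK+4M\|\mu\|^2$. Chebyshev's inequality gives the first claim.

For the second claim, we replace the sample size by a Poisson variable with mean $n$. This variable equals $n$ with probability at least $1/(3\sqrt n)$, so the replacement costs a factor $3\sqrt n$. The variables $\xi_j=Z_j-\mu_j$ are now independent and centered, with
$$\mathbb E\xi_j^2=\nu_j,\qquad\mathbb E\xi_j^4=3\nu_j^2+\nu_j/\sigma^2\le4M^2,\qquad\log\mathbb Ee^{t\xi_j}\le Mt^2\ \text{ for }|t|\le\sigma .$$
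Chernoff's bound, with $t=-\mu_j/(8M)$ for the first inequality and $e^{-x}\le1-x+x^2/2$ for the second, gives
$$\mathbb P\{\langle\mu,\xi\rangle\le-\|\mu\|^2/4\}\le e^{-\|\mu\|^2/(64M)},\qquad\mathbb P\{\|\xi\|^2\le K-\eta K/4\}\le e^{-\eta^2K/(128M^2)} .$$
Outside these two events, $\|Z\|^2>\|\mu\|^2/2+K-\eta K/4\ge K+\eta K/4$. ∎

*Proof of Lemma 3.3.* Write $f=f_u$ and $\sigma=\|u\|_2$; the case $\sigma=0$ is trivial. Given $(|\theta_\lambda|)_\lambda$, the variable $u(x)$ is sub-Gaussian with variance factor $2\sigma^2$. Hence $\mathbb E\exp(u(x)^2/(8\sigma^2))\le\sqrt2$. By Markov's inequality, the set
$$\mathcal E=\Big\{f_u:\int_0^1\exp\big(u^2/(8\sigma^2)\big)\le e^K\Big\}$$
satisfies $\pi(\mathcal E^c)\le2e^{-K}$. Let $f\in\mathcal E$ with $d_s(f,1)\le D$.

We first show that $\sigma\le3D$. We always have $\sigma\le\|u-c(u)\|_2=\|\log f\|_2$, which settles the case $\|\log f\|_s\le D$. Otherwise $\|f-1\|_2\le D$, and the set $U=\{|f-1|>1/2\}$ has measure $|U|\le4D^2$. By Jensen's inequality,
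$$\int_Uu^2\le8\sigma^2|U|\log\frac{e^K}{|U|}\lesssim\sigma^2D^2(K+\log n)=o(\sigma^2).$$
Outside $U$ we have $|u-c(u)|\le2|f-1|$, which implies $c(u)\le2\sigma+4D$. Therefore $\sigma\le2D+o(\sigma)+2D\,c(u)$, and $\sigma\le3D$ for $n$ large.

It follows that, on $\{|u|>1\}$ and for $n$ large, $s|u|\le u^2/(8\sigma^2)-1/(144D^2)$. Since $KD^2\to0$,
$$\int_{\{|u|>1\}}e^{s|u|}\le e^{K-1/(144D^2)}\le e^{-K}\le D^s. \tag{20}$$
In particular, $0\le c(u)\le\int(e^u-1-u)\lesssim D^2$.

On $\{|u|\le1\}$ we then have $|f-1|\asymp|\log f|$ and $|f-1-\log f|\lesssim|\log f|^2$. On $\{|u|>1\}$, each of $|f-1|$, $|\log f|$ and $|f-1-\log f|$ is $\lesssim e^{|u|}$. Together with (20) and $d_s(f,1)\le D$, this proves the lemma. ∎

## References

Agapiou, S. and Wang, S. (2024). "Laplace priors and spatial inhomogeneity in Bayesian inverse problems." *Bernoulli*, 30: 878–910.

Arbel, J., Gayraud, G., and Rousseau, J. (2013). "Bayesian optimal adaptive estimation using a sieve prior." *Scandinavian Journal of Statistics*, 40: 549–570.

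Bahouri, H., Chemin, J.-Y., and Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Heidelberg: Springer.

Cai, T. T., Low, M. G., and Zhao, L. H. (2007). "Trade-offs between global and local risks in nonparametric function estimation." *Bernoulli*, 13: 1–19.

Castillo, I. (2008). "Lower bounds for posterior rates with Gaussian process priors." *Electronic Journal of Statistics*, 2: 1281–1299.

Castillo, I. (2014). "On Bayesian supremum norm contraction rates." *Annals of Statistics*, 42: 2058–2091.

Castillo, I. and Ročková, V. (2021). "Uncertainty quantification for Bayesian CART." *Annals of Statistics*, 49: 3482–3509.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1996). "Density estimation by wavelet thresholding." *Annals of Statistics*, 24: 508–539.

Gao, C. and Zhou, H. H. (2016). "Rate exact Bayesian adaptation with modified block priors." *Annals of Statistics*, 44: 318–345.

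Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). "Convergence rates of posterior distributions." *Annals of Statistics*, 28: 500–531.

Giné, E. and Nickl, R. (2011). "Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$." *Annals of Statistics*, 39: 2883–2911.

Giordano, M., Ray, K., and Schmidt-Hieber, J. (2022). "On the inability of Gaussian process regression to optimally learn compositional functions." arXiv:2205.07764.

Hoffmann, M., Rousseau, J., and Schmidt-Hieber, J. (2015). "On adaptive posterior concentration rates." *Annals of Statistics*, 43: 2259–2295.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Naulet, Z. (2022). "Adaptive Bayesian density estimation in sup-norm." *Bernoulli*, 28: 1284–1308.

Rivoirard, V. and Rousseau, J. (2012a). "Posterior concentration rates for infinite dimensional exponential families." *Bayesian Analysis*, 7: 311–334.

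Rivoirard, V. and Rousseau, J. (2012b). "Bernstein–von Mises theorem for linear functionals of the density." *Annals of Statistics*, 40: 1489–1523.

Ročková, V. and Rousseau, J. (2024). "Ideal Bayesian spatial adaptation." *Journal of the American Statistical Association*, 119. arXiv:2105.12793.

Rudin, W. (1959). "Some theorems on Fourier coefficients." *Proceedings of the American Mathematical Society*, 10: 855–859.

Scricciolo, C. (2006). "Convergence rates for Bayesian density estimation of infinite-dimensional exponential families." *Annals of Statistics*, 34: 2897–2920.

van der Vaart, A. W. and van Zanten, J. H. (2009). "Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth." *Annals of Statistics*, 37: 2655–2675.
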